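# A CONVEXITY PROOF OF WILKS' THEOREM FOR PARTIAL AREAS UNDER ROC CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang, Lu and Zhao (2017) obtained a chi-square limit for the jackknife empirical likelihood ratio of the partial area under the ROC curve (pAUC), assuming that both distribution functions are differentiable, and twice differentiable at a quantile. We give a short, self-contained proof. One convexity inequality controls the linearization error of the estimator, the jackknife bias correction, and the individual pseudo-values. The likelihood ratio is then enclosed between two explicit sums. No sample quantile, empirical process theory, or Lagrange multiplier is needed. We assume continuous distributions and comparable sample sizes, and replace differentiability by continuity of the ROC curve at the threshold $P_0$. Under these conditions, the chi-square limit holds exactly when the pAUC lies strictly between $0$ and $P_0$. The analogous limit for ordinal dominance curves follows by reflection.

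**Key words and phrases:** Convexity, jackknife empirical likelihood, partial AUC, Wilks' theorem.

## 1. Introduction

An ROC curve records how well a marker separates two populations. Let $X$ and $Y$ be independent measurements on a diseased and a healthy subject, with distribution functions $F$ and $G$, and write $G^{-1}(t)=\inf\{y:G(y)\ge t\}$. At false positive rate $t$, the true positive rate is $\mathrm{ROC}(t)=1-F\{G^{-1}(1-t)\}$. If false positive rates above some $P_0\in(0,1)$ are unacceptable, the marker is judged by
$$\mathrm{pAUC}(P_0)=\int_0^{P_0}\mathrm{ROC}(t)\,dt .$$
The ordinal dominance curve $\mathrm{ODC}(t)=G\{F^{-1}(t)\}$ of Bamber (1975) leads in the same way to $\mathrm{pODC}(P_0)=\int_0^{P_0}\mathrm{ODC}(t)\,dt$.

The usual estimator of the pAUC is a Mann-Whitney statistic trimmed at a sample quantile, so the U-statistic theory of Hoeffding (1948) does not apply to it directly. Liu (2006) established asymptotic normality for the corresponding estimator of the pODC. For related partial areas, Wechsung and Konietschke (2021) used Hadamard differentiability and empirical processes, assuming positive densities at the trimming points. Jing, Yuan and Zhou (2009) introduced the jackknife empirical likelihood (JEL), and Adimari and Chiogna (2012) applied it to the pAUC.

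The closest work is Yang, Lu and Zhao (2017), hereafter YLZ, who jackknifed an estimator of Wang and Chang (2011). Their main result, Theorem 3, is a Wilks' theorem for the resulting JEL. Their development starts with Liu's theorem for the trimmed statistic. It continues with limit theorems for the Wang-Chang estimator, its jackknife version, and the jackknife variance, and it expresses the likelihood ratio through a Lagrange multiplier equation. Each of these results assumes smoothness of $F$ and $G$ at the relevant quantiles. We know of no other proof of their theorem. Our comparison is with the development in their article, as we have not had access to its online supplement.

Here we prove the theorem directly. The Wang-Chang estimator is an average of a convex function of binomial proportions. We show that its linearization error and its jackknife bias correction each have a fixed sign, so it suffices to bound their expectations. Both expectations are bounded by a single sequence of covariances, which is $o(n^{-1/2})$ by the Cauchy-Schwarz inequality. The only probabilistic limit laws required are the weak law of large numbers and the central limit theorem for bounded i.i.d. variables. The smoothness assumptions reduce to continuity of the ROC curve at $P_0$. We also make explicit the condition $0<\mathrm{pAUC}(P_0)<P_0$. It is not stated in YLZ, but their conclusion is false whenever it fails.

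Section 2 states the results, Section 3 examines the cases excluded by the conditions, and Section 4 discusses the sources of the method. All proofs are given after the discussion.

## 2. Main Procedures

Take independent random samples $X_1,\ldots,X_m$ from $F$ and $Y_1,\ldots,Y_n$ from $G$, with $m,n\ge2$, and let $(X,Y)$ be independent of both. Put
$$N=m+n,\qquad q=1-P_0,\qquad \xi=G^{-1}(q),\qquad \theta=\mathrm{pAUC}(P_0).$$
Limits are taken as $m,n\to\infty$. We use three conditions.

**C.1.** $F$ and $G$ are continuous.

**C.2.** $m/N\to\lambda\in(0,1)$.

**C.3′.** $P\{G(X)=q\}=0$.

The first two are those of YLZ. Their conditions C.3 and C.4 are differentiability assumptions, and C.4 includes $G'(\xi)>0$. This makes $\xi$ the only solution of $G(x)=q$, so C.1 and C.4 imply C.3′.

Under C.1,
$$\mathrm{ROC}(t)=P\{X\ge G^{-1}(1-t)\}=P\{G(X)\ge1-t\}. \tag{2.1}$$
Thus C.3′ says that the ROC curve is continuous at $P_0$. Define
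$$\phi(u)=\max(u-q,0),\qquad J(u)=I(u>q).$$
Integrating (2.1) over $(0,P_0)$ gives $\theta=E\phi\{G(X)\}$. With $G_n$ the empirical distribution function of the $Y_j$, the estimator of Wang and Chang (2011) is
$$\tilde\theta=P_0-\frac1m\sum_{i=1}^m\min\{1-G_n(X_i),P_0\}=\frac1m\sum_{i=1}^m\phi\{G_n(X_i)\}.$$

Let $\tilde\theta_h$ be this estimator recomputed without the $h$th entry of $(X_1,\ldots,X_m,Y_1,\ldots,Y_n)$. The pseudo-values, jackknife estimator, and jackknife variance estimator of YLZ are
$$V_h=N\tilde\theta-(N-1)\tilde\theta_h,\qquad \bar V=\frac1N\sum_{h=1}^NV_h,\qquad S^2=\frac1N\sum_{h=1}^N(V_h-\bar V)^2 .$$
Their empirical log-likelihood ratio is
$$l(\theta)=\inf\Big\{-2\sum_{h=1}^N\log(Np_h):\ p_h>0,\ \sum_{h=1}^Np_h=1,\ \sum_{h=1}^Np_hV_h=\theta\Big\}, \tag{2.2}$$
where $\inf\emptyset=\infty$.

The analysis rests on the fact that $J$ is a subgradient of the convex function $\phi$:
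$$J(v)(u-v)\le\phi(u)-\phi(v)\le J(u)(u-v)\qquad\text{for all }u,v. \tag{2.3}$$
Write $G_{n,j}$ for the empirical distribution function with $Y_j$ deleted, and set
$$\begin{aligned}
r_n(x)&=\phi\{G_n(x)\}-\phi\{G(x)\}-J\{G(x)\}\{G_n(x)-G(x)\},\\
D_j(x)&=(n-1)\big[\phi\{G_n(x)\}-\phi\{G_{n,j}(x)\}\big],\\
k(x,y)&=J\{G(x)\}\{I(y\le x)-G(x)\}.
\end{aligned}$$
These are the linearization error, the effect of one deletion, and the kernel of the linear term.

**Lemma 1.** *Under* C.3′,

(a) $E|r_n(X)|=o(n^{-1/2})$;

(b) $E\big|n^{-1}\sum_{j=1}^nD_j(X)\big|=o(n^{-1/2})$;

(c) $|D_j|\le1$ *for all* $j$, *and* $\max_jE|D_j(X)-k(X,Y_j)|\to0$.

Keeping the subscripts of YLZ, let
$$\sigma_3^2=\mathrm{Var}\,\phi\{G(X)\},\qquad \sigma_4^2=\mathrm{Var}\,F\{\max(Y,\xi)\},\qquad \sigma^2=\frac{\sigma_3^2}{\lambda}+\frac{\sigma_4^2}{1-\lambda}.$$
Since $\theta=P(\xi<Y\le X)$, these variances can be written as
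$$\begin{aligned}
\sigma_3^2&=\int_\xi^\infty(G-q)^2\,dF-\Big\{\int_\xi^\infty(1-F)\,dG\Big\}^2,\\
\sigma_4^2&=\int_\xi^\infty\{F-F(\xi)\}^2\,dG-\Big[\int_\xi^\infty\{F-F(\xi)\}\,dG\Big]^2,
\end{aligned}$$
which are the expressions that YLZ give in terms of survival functions.

**Theorem 1.** *Under* C.1, C.2 *and* C.3′, *the pseudo-values are bounded by a constant not depending on* $m$ *and* $n$, *and*
$$\sqrt N(\tilde\theta-\theta)\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad \sqrt N(\bar V-\theta)\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad S^2\xrightarrow{p}\sigma^2 .$$
*If* $0<\theta<P_0$, *then* $\sigma^2>0$.

The step from Theorem 1 to the likelihood ratio is deterministic.

**Lemma 2.** *Let* $V_1,\ldots,V_N$ *and* $\theta$ *be any real numbers with* $\max_h|V_h-\theta|\le K$ *and* $S^2>0$. *Put* $t=(\bar V-\theta)/S^2$. *If* $K|t|\le1/4$, *then*
$$\Big|\,l(\theta)-\frac{N(\bar V-\theta)^2}{S^2}\Big|\le16N(K|t|)^3 .$$

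The main result follows. It gives Theorems 2 and 3 of YLZ with C.3′ in place of their differentiability conditions.

**Theorem 2.** *Under* C.1, C.2 *and* C.3′, *if* $0<\theta<P_0$, *then*
$$\frac{\sqrt N(\bar V-\theta)}{S}\xrightarrow{d}\mathcal N(0,1)\qquad\text{and}\qquad l(\theta)\xrightarrow{d}\chi_1^2 .$$

Under these conditions, the values $v$ for which $l(v)$ does not exceed the $(1-\alpha)$-quantile of $\chi^2_1$ form a confidence interval with limiting coverage $1-\alpha$.

**Remark 1.** Zhou (n.d.) observed that $\tilde\theta$ is the trimmed Mann-Whitney estimator with linear interpolation. Under C.1, that estimator is almost surely $\tilde\theta$ with $q$ replaced by $(\lceil nq\rceil-1)/n$, so the two differ by at most $1/n$. Its asymptotic normality, Corollary 1 of YLZ, is therefore a consequence of Theorem 1.

For the pODC, the estimator is $P_0-n^{-1}\sum_j\min\{F_m(Y_j),P_0\}$, where $F_m$ is the empirical distribution function of the $X_i$. Let $l_{\mathrm{pODC}}$ be the function (2.2) built from its pseudo-values.

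**Corollary 1.** *Under* C.1 *and* C.2, *if the ODC is continuous at* $P_0$ *and* $0<\mathrm{pODC}(P_0)<P_0$, *then* $l_{\mathrm{pODC}}\{\mathrm{pODC}(P_0)\}\xrightarrow{d}\chi_1^2$.

## 3. Boundary Cases

We always have $0\le\theta\le P_0$. Both endpoints can occur under the conditions of YLZ. For example, let $G$ have a smooth density that is positive on $(0,1)$ and zero elsewhere. Then $F(x)=G(x+2)$ gives $\theta=0$, and $F(x)=G(x-2)$ gives $\theta=P_0$.

Part (a) below shows that Theorem 2 loses nothing by excluding the endpoints. Part (b) shows that C.3′ is necessary for Theorem 1.

**Proposition 1.** *Assume* C.1 *and* C.2.

(a) *If* C.3′ *holds and* $\theta\in\{0,P_0\}$, *then* $\liminf P\{l(\theta)=0\}\ge1/2$. *In particular,* $l(\theta)$ *does not converge in distribution to* $\chi^2_1$.

(b) *If* C.3′ *fails, then* $\sqrt N(\tilde\theta-\theta)$ *has no limit distribution with mean zero.*

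## 4. Discussion

The delicate point in jackknifing $\tilde\theta$ is the corner of $\phi$ at $q$. For a U-statistic, the pseudo-values average exactly to the statistic. Here they need not, and the jackknife multiplies the discrepancy by $N-1$. Convexity gives the discrepancy a sign, and the independence of the deleted observation bounds its mean by the covariance that already controls the linearization. This is why we never have to count the observations near a sample quantile, and why no density is needed.

The individual tools are familiar. Bounding a remainder by an increment of the subgradient is standard in convex M-estimation (Niemiro (1992)). The independence of a deleted observation is a basic device in stability analysis (Bousquet and Elisseeff (2002)). The treatment of the kernel $k$ is the projection of Hoeffding (1948), and the comparison of pseudo-values with projections follows the U-statistic theory of Arvesen (1969) and Jing, Yuan and Zhou (2009). Jiao and Han (2017) study the jackknife bias for general functions of a binomial proportion.

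The quadratic approximation to an empirical likelihood ratio is due to Owen (1990), and Peng and Schick (2013) give deterministic bounds for it by means of the multiplier. Our proof of Lemma 2 combines weak duality with the Euclidean likelihood weights described in Owen (2001). Namkoong (2026) makes a related use of Euclidean likelihood. The contribution of this paper is Lemma 1 and the short route from it to the theorem of YLZ.

## Supplementary Materials: Proofs

### S1. Proof of Lemma 1

All functions in this proof are evaluated at $X$, and we drop the argument. Put $I_j=I(Y_j\le X)$. Given $X$, the $I_j$ are i.i.d. Bernoulli variables with mean $G$ and sample mean $G_n$. Hence $E(G_n-G)^2\le1/n$.

By C.3′, $J$ is almost surely constant in a neighborhood of the point $G$. The law of large numbers given $X$, followed by dominated convergence, yields
$$\varepsilon_n:=P\{J(G_n)\ne J(G)\}\to0 .$$
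Define
$$\delta_n=E\big[J(G_n)(G_n-G)\big]=E\big[\{J(G_n)-J(G)\}(G_n-G)\big].$$
The two forms agree because $E(G_n\mid X)=G$. By the Cauchy-Schwarz inequality,
$$|\delta_n|\le(\varepsilon_n/n)^{1/2}=o(n^{-1/2}).$$

(a) By (2.3), $0\le r_n\le\{J(G_n)-J(G)\}(G_n-G)$. Therefore $E|r_n|\le\delta_n$.

(b) From $nG_n=(n-1)G_{n,j}+I_j$ we get
$$(n-1)(G_n-G_{n,j})=I_j-G_n=\frac{n-1}{n}(I_j-G_{n,j}).$$
So (2.3) gives
$$J(G_{n,j})(I_j-G_n)\le D_j\le J(G_n)(I_j-G_n). \tag{S.1}$$
The upper bounds sum to zero over $j$, so $\sum_jD_j\le0$. The $D_j$ are identically distributed, and $G_{n,n}=G_{n-1}$. The lower bound with $j=n$ therefore gives
$$E\Big|\frac1n\sum_{j=1}^nD_j\Big|=-ED_n\le\frac{n-1}{n}E\big[J(G_{n-1})(G_{n-1}-I_n)\big]=\frac{n-1}{n}\,\delta_{n-1}.$$
The last equality holds because $E(I_n\mid X,Y_1,\ldots,Y_{n-1})=G$.

(c) By (S.1), $|D_j|\le1$ and
$$|D_j-J(G)(I_j-G)|\le|J(G_n)-J(G)|+|J(G_{n,j})-J(G)|+|G_n-G|.$$
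The expectation of the right side is at most $\varepsilon_n+\varepsilon_{n-1}+n^{-1/2}$. ∎

### S2. Proof of Theorem 1

*The estimator.* Let $a(x)=\phi\{G(x)\}-\theta$ and $b(y)=Ek(X,y)$. Both functions are bounded by one, and $Ea(X)=Eb(Y)=0$. By C.3′, $J\{G(X)\}=I(X\ge\xi)$ almost surely, so $b(y)$ equals a constant minus $F\{\max(y,\xi)\}$. Thus $Ea(X)^2=\sigma_3^2$ and $Eb(Y)^2=\sigma_4^2$.

The function $k(x,y)-b(y)$ integrates to zero in each argument separately. Consequently, the $mn$ variables $e_{ij}=k(X_i,Y_j)-b(Y_j)$ are centered and uncorrelated, with variance at most $Ek(X,Y)^2\le1$. It follows that
$$E\Big(\frac1{mn}\sum_{i,j}e_{ij}\Big)^2\le\frac1{mn},\qquad E\Big(\frac1m\sum_ie_{ij}\Big)^2\le\frac1m . \tag{S.2}$$
By the definition of $r_n$,
$$\tilde\theta-\theta=\frac1m\sum_ia(X_i)+\frac1n\sum_jb(Y_j)+\frac1{mn}\sum_{i,j}e_{ij}+\frac1m\sum_ir_n(X_i).$$
The last two terms are $o_p(N^{-1/2})$ by (S.2) and Lemma 1(a). The first two are independent sample means, so the central limit theorem gives $\sqrt N(\tilde\theta-\theta)\xrightarrow{d}\mathcal N(0,\sigma^2)$. As $\tilde\theta$ is bounded, we also have $E|\tilde\theta-\theta|\to0$.

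*The jackknife estimator.* Since $V_h=\tilde\theta+(N-1)(\tilde\theta-\tilde\theta_h)$, for $i\le m$ and $j\le n$ we have
$$V_i=\tilde\theta+\frac{N-1}{m-1}A_i,\qquad V_{m+j}=\tilde\theta+\frac{N-1}{n-1}B_j, \tag{S.3}$$
where
$$A_i=\phi\{G_n(X_i)\}-\tilde\theta,\qquad B_j=\frac1m\sum_iD_j(X_i).$$
As $|A_i|\le1$ and $|B_j|\le1$, the pseudo-values are uniformly bounded by C.2. As $\sum_iA_i=0$, Lemma 1(b) gives
$$E|\bar V-\tilde\theta|=\frac{N-1}{N(n-1)}E\Big|\sum_jB_j\Big|\le\frac1{n-1}E\Big|\sum_jD_j(X)\Big|=o(N^{-1/2}).$$
Hence $\sqrt N(\bar V-\theta)$ has the same limit as $\sqrt N(\tilde\theta-\theta)$.

*The variance estimator.* Since $\phi$ is 1-Lipschitz,
$$E|A_i-a(X_i)|\le n^{-1/2}+E|\tilde\theta-\theta|\to0 .$$
By (S.2) and Lemma 1(c),
$$E|B_j-b(Y_j)|\le E|D_j(X)-k(X,Y_j)|+m^{-1/2}\to0 .$$
Both limits are uniform in the index. Put $W_i=a(X_i)/\lambda$ and $W_{m+j}=b(Y_j)/(1-\lambda)$. Then (S.3) shows that $\max_hE|V_h-\theta-W_h|\to0$. All these variables are uniformly bounded, so $\max_hE|(V_h-\theta)^2-W_h^2|\to0$ as well. By the law of large numbers in each sample,
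$$S^2=\frac1N\sum_h(V_h-\theta)^2-(\bar V-\theta)^2=\frac1N\sum_hW_h^2+o_p(1)\xrightarrow{p}\frac{\sigma_3^2}{\lambda}+\frac{\sigma_4^2}{1-\lambda}.$$

*Positivity.* Suppose that $0<\theta<P_0$ and $\sigma_3^2=0$. Then $G(X)=q+\theta\in(q,1)$ almost surely. If $G(y)<q+\theta$, then $y<X$ almost surely, so $b(y)=1-q-\theta>0$. Since $G(Y)$ is uniform, the event $G(Y)<q+\theta$ has positive probability. Hence $\sigma_4^2=Eb(Y)^2>0$. ∎

### S3. Proof of Lemma 2

Write $Z_h=V_h-\theta$, so that $\bar Z=tS^2$. We claim that
$$2\sum_h\log(1+tZ_h)\ \le\ l(\theta)\ \le\ -2\sum_h\log\{1-t(Z_h-\bar Z)\}. \tag{S.4}$$
The logarithms are defined because $|tZ_h|\le1/4$ and $|t(Z_h-\bar Z)|\le1/2$.

For the upper bound, take $p_h=\{1-t(Z_h-\bar Z)\}/N$. These weights are positive, sum to one, and satisfy $\sum_hp_hZ_h=\bar Z-tS^2=0$, so they are admissible in (2.2).

For the lower bound, take any admissible weights. The inequality $\log x\le x-1$ gives
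$$\sum_h\log\{Np_h(1+tZ_h)\}\le N\sum_hp_h(1+tZ_h)-N=0 .$$
This proves (S.4).

Now apply $|2\log(1+x)-2x+x^2|\le2|x|^3$, valid for $|x|\le1/2$. The right side of (S.4) is at most $Nt^2S^2+16N(K|t|)^3$. The left side is at least
$$2Nt\bar Z-Nt^2(S^2+\bar Z^2)-2N(K|t|)^3\ \ge\ Nt^2S^2-3N(K|t|)^3,$$
because $t^2\bar Z^2=(tS)^4\le(K|t|)^4\le(K|t|)^3$. Finally, $Nt^2S^2=N\bar Z^2/S^2$. ∎

### S4. Proof of Theorem 2

The first limit follows from Theorem 1 and Slutsky's theorem. Theorem 1 also provides a constant $K$ with $\max_h|V_h-\theta|\le K$, and shows that $t=(\bar V-\theta)/S^2=O_p(N^{-1/2})$. So Lemma 2 applies with probability tending to one, and
$$l(\theta)=\frac{N(\bar V-\theta)^2}{S^2}+O_p(N^{-1/2})\xrightarrow{d}\chi_1^2 .\qquad ∎$$

### S5. Proof of Corollary 1

Replace $(X,Y)$ by $(-Y,-X)$, which preserves C.1 and C.2 with $1-\lambda$ in place of $\lambda$. By (2.1), the new ROC curve is $P\{F(Y)\le t\}$, whereas $\mathrm{ODC}(t)=P\{F(Y)<t\}$. These two functions have the same integrals and the same continuity points.

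The empirical distribution function of the $-X_i$, evaluated at $-Y_j$, equals $1-F_m(Y_j)$ almost surely, as there are no ties. Hence the new $\tilde\theta$ is the pODC estimator, and the same holds after each deletion. Theorem 2 now applies. ∎

### S6. Proof of Proposition 1

(a) If $\theta=P_0$, then $G(X)=1$ almost surely, so $Y_j\le X_i$ for all $i,j$ almost surely. Every pseudo-value then equals $P_0$, and $l(\theta)=0$.

If $\theta=0$, then C.3′ gives $G(X)<q$, and hence $X<\xi$, almost surely. On the event $nG_n(\xi)\le(n-1)q$, all $G_n(X_i)$ and $G_{n,j}(X_i)$ are at most $q$. Every pseudo-value then equals zero, and $l(\theta)=0$. Since $nG_n(\xi)$ is binomial with parameters $n$ and $q$, the probability of this event tends to $1/2$.

(b) Let $\rho=P\{G(X)=q\}>0$. We have
$$|\tilde\theta-\theta|\le\Big|\frac1m\sum_ia(X_i)\Big|+\frac1m\sum_i|G_n(X_i)-G(X_i)|,$$
and the right side has $L^2$ norm at most $m^{-1/2}+n^{-1/2}$. Thus $\sqrt N(\tilde\theta-\theta)$ is uniformly integrable.

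By Jensen's inequality, $E\phi\{G_n(x)\}-\phi\{G(x)\}\ge0$ for every $x$. Integrating with respect to $F$ and keeping only the set where $G(x)=q$, we obtain
$$\sqrt n\,E(\tilde\theta-\theta)\ge\rho\sqrt n\,E\phi\{G_n(\xi)\}\to\rho\Big\{\frac{q(1-q)}{2\pi}\Big\}^{1/2}>0 .$$
The limit follows from the central limit theorem and the bounded second moments of $\sqrt n\{G_n(\xi)-q\}$. Every limit distribution of $\sqrt N(\tilde\theta-\theta)$ therefore has a positive mean. ∎

## References

Adimari, G. and Chiogna, M. (2012). Jackknife empirical likelihood based confidence intervals for partial areas under ROC curves. *Statist. Sinica* **22**, 1457-1477.

Arvesen, J. N. (1969). Jackknifing U-statistics. *Ann. Math. Statist.* **40**, 2076-2100.

Bamber, D. (1975). The area above the ordinal dominance graph and the area below the receiver operating characteristic graph. *J. Math. Psychol.* **12**, 387-415.

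Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* **2**, 499-526.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293-325.

Jiao, J. and Han, Y. (2017). Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.

Jing, B., Yuan, J. and Zhou, W. (2009). Jackknife empirical likelihood. *J. Amer. Statist. Assoc.* **104**, 1224-1232.

Liu, H. (2006). Asymptotic properties of partial areas under the receiver operating characteristic curve with applications in microarray experiments. Doctoral dissertation, University of Kentucky.

Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.

Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.* **20**, 1514-1533.

Owen, A. B. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18**, 90-120.

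Owen, A. B. (2001). *Empirical Likelihood*. Chapman and Hall/CRC, Boca Raton.

Peng, H. and Schick, A. (2013). Empirical likelihood approach to goodness of fit testing. *Bernoulli* **19**, 954-981.

Wang, Z. and Chang, Y. (2011). Marker selection via maximizing the partial area under the ROC curve of linear risk scores. *Biostatistics* **12**, 369-385.

Wechsung, M. and Konietschke, F. (2021). Simultaneous inference for partial areas under receiver operating curves—with a view towards efficiency. arXiv:2104.09401.

Yang, H., Lu, K. and Zhao, Y. (2017). A nonparametric approach for partial areas under ROC curves and ordinal dominance curves. *Statist. Sinica* **27**, 357-371.

Zhou, M. (n.d.). A novel alternative estimator of pAUC turns out to be the same good old one. Manuscript, University of Kentucky. https://www.ms.uky.edu/~mai/research/SSshort.pdf
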